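# Support Collapse in Learning with Relaxed Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed supervision (Steinhardt and Liang, 2015) gives partial credit to latent values that nearly explain an output, and tunes this credit so that a rejection sampler needs at most $\tau$ proposals on average. It is consistent when $\tau$ is unlimited. We determine what a finite budget allows when the model ranges over all distributions on $m$ outputs and supplies the proposals, so that exact supervision costs $m$.

Let the true distribution be a random perturbation of the uniform one. With high probability, even given infinite data, the learned model is supported on only $\tilde O(\sqrt{\tau m})$ outputs, provided ties are broken toward extreme points. This holds simultaneously over any fixed polynomial family of deterministic relaxations with polylogarithmically many parameters. For the original penalties under their worst-case budget constraint, the bound drops to $\tilde O((\tau^2m)^{1/3})$. Both bounds are tight up to logarithms. Hence the total variation error tends to one unless the budget is within logarithmic factors of the exact cost.

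Randomizing the relaxation of each example can restore consistency. However, with one relaxed term per example and at most $e^{cm}$ candidate relaxations, small error from $n$ examples still requires $n\tau=\tilde\Omega(m^2)$, which matches the total cost of exact supervision.

## 1 Introduction

We study how much computation can be saved by *relaxing* a supervision signal. Consider a system that samples a database query $z$ and is trained only on answers $y$. If about $m$ answers are equally likely, even a perfect model needs about $m$ attempts to reproduce an observed answer. Accepting near misses reduces the number of attempts, but it also changes what is learned.

Steinhardt and Liang [1] give a principled version of this idea. They optimize the model jointly with penalties $\beta$ for near misses, and prove that the joint optimum recovers a well-specified distribution. To keep inference efficient, they then restrict the optimization so that rejection sampling takes at most $\tau$ proposals on average. Their consistency result does not cover the restricted problem. One might hope to extend it to small budgets, perhaps with better penalties.

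In this paper, we rule out any such extension that applies to all models. When the model can represent every distribution on the outputs, a small budget forces it to *collapse*: for a typical near-uniform truth, almost every output receives probability zero. The main bound uses only the acceptance rate and the number of tunable parameters. It assumes no geometry on the outputs and no particular form of partial credit. Measured by the number of surviving outputs, it shows that a nearly optimal strategy is to ignore most outputs and impose exact supervision on the rest.

Section 2 defines a class of relaxations containing those of [1]. Section 3 states the collapse theorem and the matching examples. Section 4 treats randomized relaxations and finite samples, and Section 5 discusses earlier work and the scope of the results. All proofs are in the appendices.

## 2 Framework

Fix an input and suppress it from the notation. A latent value $z$ in a finite set $\mathcal Z$ produces the output $f(z)\in\mathcal Y$, where $f$ is onto and $|\mathcal Y|=m\ge2$. The true output distribution $p$ has full support, with smallest entry $p_{\min}$. The model $\mu$ ranges over all distributions on $\mathcal Z$. This is the closure of the exponential family with indicator features, and it is always well specified.

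A *relaxation* is a matrix $K\in[0,1]^{\mathcal Y\times\mathcal Z}$ with no zero row. Given $y$, the sampler draws $z\sim\mu$ and accepts with probability $K(y,z)$. The vector of acceptance rates is $a=K\mu$. The relaxed loss and the expected number of proposals are

$$L(a)=-\sum_y p_y\log a_y,\qquad \operatorname{cost}(a)=\sum_y \frac{p_y}{a_y}.\tag{1}$$

Exact supervision, $K(y,z)=[f(z)=y]$, has cost $m$ at the true model.

**Definition 2.1.** A model $\mu$ is a *$\tau$-optimum* for $K$ if it minimizes $L(K\mu)$ subject to $\operatorname{cost}(K\mu)\le\tau$. It is *extreme* if the columns of $K$ indexed by its support are affinely independent.

An extreme optimum exists whenever the problem is feasible, by Carathéodory's theorem. In particular, a unique optimum is extreme. Some convention on ties is needed, since every model is optimal when $K\equiv1$.

A *polynomial family* is a set of relaxations $\{K_b:b\in\mathcal B\}$, with $\mathcal B\subseteq\mathbb R^D$, whose entries are polynomials in $b$. Our bounds hold for all $b$ at once, so $b$ may be chosen with full knowledge of $p$.

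**Example 2.2** (Product penalties). The relaxations of [1], with no exactly imposed constraint ($\mathbb T\equiv1$ in their notation), are

$$K(y,z)=\exp\Big(-\sum_{j=1}^k\beta_j\,[\pi_j(f(z))\ne\pi_j(y)]\Big),$$

where $\pi_1\times\dots\times\pi_k$ is injective. They form a polynomial family in $b_j=e^{-\beta_j}$, with $D=k$ and degree at most $k$. The loss in [1] is $L$ plus a function of $\beta$ alone, so the model at their constrained joint optimum is a $\tau$-optimum. They also use the worst-case constraint

$$\textstyle\sum_j\beta_j\le\log\tau,\tag{$\mathcal C_0$}$$

which makes every entry of $K$ at least $1/\tau$.

Only the law of $f(z)$ matters here, so we take $\mathcal Z=\mathcal Y$. Then $K$ is a principal submatrix of $\bigotimes_j\big(b_j\mathbf 1\mathbf 1^\top+(1-b_j)I\big)$ and is positive semidefinite. If every $\beta_j>0$, as in the algorithm of [1], then $K$ is invertible and the optimum is unique.

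**Example 2.3** (Arbitrary partial credit). Any single matrix $K$ is a family with $D=0$. This covers thresholds on the number of satisfied constraints, edit-distance scores, and scores that inspect $z$ itself.

**Optimality conditions.** Let $P_K$ be the convex hull of the columns of $K$. For $\lambda\in[0,1]$ and $x>0$, put

$$\rho_\lambda(x)=-(1-\lambda)\log x+\frac\lambda x,\qquad h_\lambda(x)=\frac{1-\lambda}{x}+\frac{\lambda}{x^2},\qquad \ell_\lambda=-\log h_\lambda .$$

Scalar functions, products and quotients act on vectors coordinatewise. For positive weights $w$, let $a(w;K,\lambda)$ be the unique minimizer of $\sum_yw_y\rho_\lambda(a_y)$ over positive $a\in P_K$. Let $d(w;K,\lambda)$ be the dimension of the smallest face of $P_K$ containing it.

**Lemma 2.4.** *Let $\mu$ be a $\tau$-optimum, let $a=K\mu$, and let $w$ be a positive multiple of $p$. Then $a=a(w;K,\lambda)$ for some $\lambda\in[0,1]$. Equivalently,*

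$$\langle u,a'-a\rangle\le0\quad\text{for all }a'\in P_K,\qquad\text{where }u=w\,h_\lambda(a).\tag{2}$$

*If $\mu$ is extreme, then $|\operatorname{supp}\mu|\le d(w;K,\lambda)+1$.*

## 3 Analysis

We address three questions in the limit of infinite data:

1. **Effect on the model:** How many outputs can a $\tau$-optimum retain?
2. **Best possible relaxations:** Are the resulting bounds attained?
3. **Effect on relaxed predictions:** Does predicting with $K\mu$ in place of $\mu$ repair the error?

**Notation.** A relaxation can be correct at a particular $p$ by symmetry. We therefore perturb $p$, as in smoothed analysis [2]. Fix any positive distribution $p^0$ and any $\sigma\in(0,1]$, and set

$$w_y=p^0_ye^{\sigma g_y},\qquad p=w\Big/\sum_yw_y,\qquad g\sim\mathcal N(0,I).\tag{3}$$

The polynomial family is fixed before $g$ is drawn. Let $N$ be an integer upper bound on $m$, $|\mathcal Z|$, $1/\min_yp^0_y$ and the degree of the family. We write $C,c$ for positive absolute constants, which may change from line to line.

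The *near-uniform case* is $\mathcal Z=\mathcal Y$, $p^0$ uniform and $\sigma=(\log m)^{-1/2}$, with $m\ge 3$. In this case all $p_y$ lie in $[e^{-4}/m,e^4/m]$ with probability at least $1-2/m$.

**Effect on the model.** Our main result bounds the support in terms of the budget.

**Theorem 3.1.** *Fix a polynomial family with $D$ parameters, and draw $p$ from (3). With probability at least $1-C/N$, the following hold for every $b$, every $\tau$, and every extreme $\tau$-optimum $\mu$ for $K_b$.*

*(a) We have*
$$|\operatorname{supp}\mu|\le \frac{C\log N}{\sigma}\Big(\sqrt{\tau/p_{\min}}+D\Big).$$

*(b) If $\mathcal Z=\mathcal Y$, $K_b$ is positive semidefinite, and every entry of $K_b\mu$ is at least $1/\tau$, then*
$$|\operatorname{supp}\mu|\le \frac{C\log N}{\sigma}\Big((\tau^2m)^{1/3}+D\Big).$$

The proof is a volume argument. Condition (2) gives $\log w=\log u+\ell_\lambda(a)$, where $a$ moves in a face of dimension $d$ and $u$ moves in its normal cone. Stretching the second term by $1+\sigma$ is injective and multiplies volume by $(1+\sigma)^d$. The budget confines $\ell_\lambda(a)$ to a small set, which limits how much the stretching can lower the Gaussian density. Since the total probability is one, $d$ must be small. Face dimension is discontinuous in $(b,\lambda)$, so a second argument is needed to make the bound uniform.

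**Corollary 3.2.** *In the near-uniform case, fix any $k\le m$ projections as in Example 2.2. With probability at least $1-C/m$, every $\tau$-optimum $\mu$ for every $\beta>0$ satisfies*

$$\operatorname{TV}(\mu,p)\ge1-C\Big(\sqrt{\frac\tau m}+\frac km\Big)\log^{3/2}m .$$

*Under $(\mathcal C_0)$, the term $\sqrt{\tau/m}$ can be replaced by $(\tau/m)^{2/3}$.*

For outputs consisting of $k$ bits, with one projection per bit, the error tends to one whenever $\tau=o(2^k/k^3)$. Exact supervision has zero error at $\tau=2^k$.

Collapse also occurs when the optimal loss is small. Let $p^0$ put mass $1-1/\log^2m$ on one output and spread the rest evenly, and take $\sigma=(\log m)^{-1/2}$. The entropy of $p$ then tends to zero in probability, while part (a) leaves only $\tilde O(\sqrt{\tau m}+D)$ outputs. Whenever this bound is below $m$, the unrelaxed loss of the learned model is infinite.

**Best possible relaxations.** Neither rate in Theorem 3.1 can be improved beyond logarithms.

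**Proposition 3.3.** *In the near-uniform case, each of the following holds with probability at least $1-C/m$.*

*(a) For $2\le\tau\le m$, a fixed relaxation has a unique $\tau$-optimum, with support size at least $c\sqrt{\tau m}$.*

*(b) For $m,\tau$ powers of two with $8\le\tau\le cm$, a fixed product penalty with $k=3$ satisfies $(\mathcal C_0)$, and all its $\tau$-optima have support size at least $c(\tau^2m)^{1/3}$.*

**Effect on relaxed predictions.** The consistency result of [1] is stated for the relaxed prediction, which is proportional to $K\mu$. This vector has full support, but it does not track $p$.

**Proposition 3.4.** *In the setting of Theorem 3.1, with probability at least $1-C/N$, every $b$, $\tau$ and $\mu$ with $\operatorname{cost}(K_b\mu)\le\tau$ satisfy*

$$\min_{\gamma\in\mathbb R}\big\|\log p-\log(K_b\mu)-\gamma\mathbf 1\big\|_2\ge\sigma\sqrt m-C\sqrt{\big(\sqrt{\tau/p_{\min}}+D\big)\log N}.$$

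Ignoring the data and predicting $p^0$ gives distance about $\sigma\sqrt m$. When the second term is of lower order, no feasible relaxed prediction is asymptotically better than that.

**Summary.** For a typical near-uniform truth and a family with few parameters, up to logarithms:

- **Arbitrary relaxations** retain at most $\sqrt{\tau m}$ outputs.
- **Product penalties under $(\mathcal C_0)$** retain at most $(\tau^2m)^{1/3}$ outputs.
- **Accurate recovery** requires the budget of exact supervision.

## 4 Randomized Relaxations

Theorem 3.1 concerns one acceptance rule per output. Randomization avoids it. For $2\le\tau\le m$, impose exact supervision on each example with probability $(\tau-1)/(2m)$, and otherwise accept every proposal.

If $n'\ge1$ of the $n$ examples are kept, the optimum is their empirical distribution. Its empirical cost is at most $1+mn'/n$, which is at most $\tau$ with high probability once $n\tau\gg m$. Its expected total variation error is at most $\sqrt{m/n'}$. This scheme is consistent, and reaches any fixed accuracy with $n\tau=O(m^2)$. Exact supervision has the same total cost, using $O(m)$ examples at cost at most $m$ each.

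We show that this total is nearly optimal. Let $\mathcal Z=\mathcal Y$. An *example* now consists of an output and any auxiliary randomness, and examples are i.i.d. A *randomized relaxation* maps an example to a nonzero row in $[0,1]^m$. A sample thus gives an $n\times m$ matrix, to which we apply Definition 2.1 with weight $1/n$ on each row.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Fix any true distribution, any $\tau\ge1$, and any list of $J$ randomized relaxations. Suppose that*

$$\sqrt{\tau n}\,\log(2mn)+\log J\le cm.$$

*Then, with probability at least $1-e^{-cm}$, every extreme $\tau$-optimum of every relaxation in the list assigns probability zero to at least $cm$ outputs.*

No perturbation of $p$ is needed here. The relaxation may be selected from the list after seeing the data, which covers $k$ penalties stored to $B$ bits each when $kB\ll m$. If $p_{\min}\ge e^{-4}/m$ and $\log J\le cm/2$, then total variation error below a fixed constant requires

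$$n\tau=\Omega\big(m^2/\log^2m\big).$$

## 5 Related Work and Discussion

Steinhardt and Liang [1] bound the prediction error at fixed $\beta$, and show tightness by adding a special latent value to the model. They also observe that the unrelaxed loss of a relaxed optimum can be infinite. Our bounds depend on the budget, allow the penalties to adapt, and apply to arbitrary acceptance rules.

Without the cost constraint, (1) is a nonparametric mixture likelihood. Lindsay [3] bounds the number of atoms by the number of distinct observations, which here is $m$. Much smaller bounds are known for Gaussian and related kernels [4, 5], and discrete optima also arise in rate–distortion theory [6].

The closest result is due to Jiang [7], who bounds the atoms of extreme optimizers of a randomly reweighted likelihood, for general positive kernels under an effective-dimension condition. That proof also uses a change of variables in the weights. Our bound replaces the subspace condition with an acceptance budget, which permits matrices with flat spectra, such as shifted Hadamard matrices. It is also uniform over continuous families and active cost constraints, and Theorem 4.1 needs no reweighting. The stretching argument draws on conic Steiner formulas [8] and Minty's parameterization of monotone operators [9]. The covering argument uses Maurey's sampling method [10].

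In approximate Bayesian computation, kernel smoothing is known to bias the likelihood, and adding matching noise to the data removes the bias [11, 12]. Theorem 4.1 limits the savings from such repairs in our setting. Its rate resembles the $m^2/2^B$ sample complexity of estimation from $B$-bit messages [13]. Those information bounds do not apply here, because a row of $K$ may identify $y$ exactly.

Our results concern optima of the relaxed likelihood, with one term per example and proposals drawn from the model. They do not cover additional loss terms, exactly imposed constraints $\mathbb T$, or moment methods [14]. Restricted models can also avoid collapse, and a collapsed model can still have the correct mode, which is what the experiments in [1] measure. A guarantee of distributional recovery at small budgets must therefore use something beyond well-specification. For product penalties under the average cost constraint, we leave open where the largest support lies between $(\tau^2m)^{1/3}$ and $\sqrt{\tau m}$.

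## A Proofs for Section 2

*Proof of Lemma 2.4.* Consider the pairs that dominate $(L(a'),\operatorname{cost}(a'))$ for some positive $a'\in P_K$. They form a convex set disjoint from $(-\infty,L(a))\times(-\infty,\tau)$. Separation gives $\lambda\in[0,1]$ such that, for all such $a'$,

$$(1-\lambda)L(a')+\lambda\operatorname{cost}(a')\ge(1-\lambda)L(a)+\lambda\tau .$$

Since $\operatorname{cost}(a)\le\tau$, we get $a=a(w;K,\lambda)$. As $\rho_\lambda'=-h_\lambda$, the first-order condition is (2). Every column used by $\mu$ lies in the smallest face containing $a$, which gives the last claim. ∎

## B Proofs for Section 3

Unmarked norms are Euclidean. The *width* of a set $V$ is $\mathbb E\sup_{v\in V}\langle g,v\rangle$. We use three standard facts.

- **Gaussian concentration** [15]. A $\Lambda$-Lipschitz function of $g$ has variance at most $\Lambda^2$. Each of its tails at distance $t$ from the mean is at most $e^{-t^2/2\Lambda^2}$.
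- **Width bounds** [16]. A $\Lambda$-Lipschitz map multiplies width by at most $\Lambda$ (Sudakov–Fernique). A set of $r$ unit vectors and their negatives has width at most $\sqrt{2\log 2r}$.
- **Warren's bound** [17]. Any $r$ real polynomials of degree at most $e_0\ge1$ in $D$ variables realize at most $(8e\,e_0r)^D$ sign patterns in $\{-,0,+\}^r$.

Direct differentiation gives

$$1/x\le\ell_\lambda'(x)\le2/x\quad(x>0),\qquad|\partial_\lambda\ell_\lambda(x)|\le1/x\quad(0<x\le1).\tag{4}$$

We may assume $N\ge100$ by increasing $C$.

### B.1 Tractable acceptance vectors

Call a set of positive vectors *$\Gamma$-small* if it is covered by at most $e^\Gamma$ cells with the following property. Each cell has a positive center $\tilde a$ such that, for every $\lambda$, the set $\{\ell_\lambda(a)-\ell_\lambda(\tilde a):a\text{ in the cell}\}$ has width at most $\Gamma$ and all its vectors have squared norm at most $\Gamma$. Define

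$$\mathcal A_M(K)=\Big\{a\in P_K:\sum_y\frac1{a_y}\le M^2\Big\},\qquad\mathcal A^+_M(K)=\Big\{a\in P_K:\min_ya_y\ge\sqrt{m/M^3}\Big\}.$$

**Lemma B.1.** *Let $1\le M\le2N$ be an integer. Then $\mathcal A_M(K)$ is $(CM\log N)$-small. If $K$ is positive semidefinite, so is $\mathcal A_M^+(K)$.*

*Proof.* Let $a=K\mu\in\mathcal A_M(K)$, and let $\hat a$ be the average of $M$ independent columns drawn from $\mu$. Entries lie in $[0,1]$, so $\operatorname{Var}(\hat a_y)\le a_y/M$. Hence some realization satisfies

$$\|\hat a/a-\mathbf 1\|^2\le M.\tag{5}$$

At most $4M$ coordinates have $|\hat a_y/a_y-1|>1/2$. Replace each of them by the power of two in $(a_y/2,a_y]$, and call the result $\tilde a$. Since $a_y\ge M^{-2}$, there are at most $N^{CM}$ possible vectors $\tilde a$. Let the cell of $\tilde a$ consist of all $a\in\mathcal A_M(K)$ with

$$\|\tilde a/a-\mathbf 1\|_\infty\le\tfrac12,\qquad\|\tilde a/a-\mathbf 1\|^2\le M.$$

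These cells cover $\mathcal A_M(K)$. By (4), $\|\ell_\lambda(a)-\ell_\lambda(\tilde a)\|\le2\|\log(\tilde a/a)\|\le4\sqrt M$.

On a cell we have $a\ge2\tilde a/3$, so $\ell_\lambda(a)$ is a $3$-Lipschitz function of $a/\tilde a$. Write $a/\tilde a=\sum_z\mu_z\kappa_z$, where $\kappa_z=K(\cdot,z)/\tilde a$. Then

$$\Big(\sum_z\mu_z\|\kappa_z\|\Big)^2\le\sum_z\mu_z\|\kappa_z\|^2\le\sum_y\frac{a_y}{\tilde a_y^2}\le4M^2 .$$

Therefore $\langle g,a/\tilde a\rangle\le2M\max_{z:\kappa_z\ne0}|\langle g,\kappa_z\rangle|/\|\kappa_z\|$, and the required width is at most $6M\sqrt{2\log2N}$.

For the second claim, put $t=\sqrt{M^3/m}$. Let $\Pi$ project onto the top $\min(M,m)$ eigenvectors of $K$. Since $\operatorname{tr}K\le m$, the remaining eigenvalues are at most $m/M$. Column $z$ of $t(I-\Pi)K$ thus has squared norm at most $t^2(m/M)K(z,z)\le M^2$.

By sampling as above, $t(I-\Pi)a$ is within $\sqrt M$ of an average of $M$ such columns. Also, $t\Pi a$ lies in a ball of radius $M^{3/2}$ and dimension at most $M$, which has a $1$-net of size at most $(3M^{3/2})^M$. Group the vectors $a\in\mathcal A_M^+(K)$ by these two approximations, and take any member of a group as its center.

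This gives at most $N^{CM}$ cells, with $t\|a-\tilde a\|\le4\sqrt M$ on each. On a cell, the vectors $ta$ have width at most $\sqrt M+M\sqrt{2\log2N}$, by adding the widths of their two components. Finally, $\ell_\lambda$ is $2t$-Lipschitz on $[1/t,1]$. ∎

### B.2 A fixed relaxation

Fix $K$ and $\lambda$, draw $w$ from (3), and write $a=a(w;K,\lambda)$ and $d=d(w;K,\lambda)$.

**Lemma B.2.** *For any fixed positive $\tilde a$, the vector $v=\ell_\lambda(a)-\ell_\lambda(\tilde a)$ satisfies*

$$\mathbb E\Big[(1+\sigma)^d\exp\big(-\langle g,v\rangle-\tfrac12\|v\|^2\big)\Big]\le1.$$

*Proof.* Let $G$ be the set of pairs of positive vectors $(u,a)$ such that $a$ maximizes $\langle u,\cdot\rangle$ over $P_K$. For $t>0$, define

$$\Psi_t(u,a)=\log u+t\,\ell_\lambda(a).$$

This map is injective on $G$. Indeed, any two pairs in $G$ satisfy $\langle u-u',a-a'\rangle\ge0$. If their images agree, then each product $(u_y-u'_y)(a_y-a'_y)$ is negative unless both factors vanish, because $\ell_\lambda$ is strictly increasing. So the pairs coincide. By (2), $\Psi_1$ is also onto $\mathbb R^m$, and the preimage of $\log w$ has second component $a(w;K,\lambda)$.

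Partition $G$ into pieces $G_F$ according to the face $F$ whose relative interior contains $a$. On $G_F$, the vector $u$ is orthogonal to the directions of $F$. So $G_F$ lies in an $m$-dimensional affine space, with $m-\dim F$ coordinates for $u$ and $\dim F$ coordinates for $a$. Changing $t$ rescales only the latter columns of the derivative. The absolute Jacobians therefore satisfy

$$\operatorname{Jac}\Psi_t=t^{\dim F}\operatorname{Jac}\Psi_1 .$$

Let $\varphi$ be the density of $\xi=\log w$. We have $\varphi(\xi+\sigma v)/\varphi(\xi)=\exp(-\langle g,v\rangle-\|v\|^2/2)$ and $\xi+\sigma v=\Psi_{1+\sigma}-\sigma\ell_\lambda(\tilde a)$. By the area formula for $\Psi_1$, the expectation equals

$$\sum_F\int_{G_F}\varphi\big(\Psi_{1+\sigma}-\sigma\ell_\lambda(\tilde a)\big)\operatorname{Jac}\Psi_{1+\sigma}.$$

Since $\Psi_{1+\sigma}$ is injective on all of $G$, the area formula bounds this by $\int\varphi=1$. ∎

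**Lemma B.3.** *If $\mathcal A$ is $\Gamma$-small and $x>0$, then*

$$\mathbb P\big[a\in\mathcal A\text{ and }d>10(\Gamma+x)/\sigma\big]\le2e^{-x}.$$

*Proof.* Fix a cell. By Gaussian concentration, the supremum of $\langle g,v\rangle$ over the cell is at most $\Gamma+\sqrt{2\Gamma(\Gamma+x)}\le3(\Gamma+x)$, except with probability $e^{-\Gamma-x}$. By Lemma B.2 and Markov's inequality,

$$d\log(1+\sigma)\le\langle g,v\rangle+\tfrac12\|v\|^2+\Gamma+x,$$

except with the same probability. If both bounds hold and $a$ is in the cell, then $d\sigma/2\le5(\Gamma+x)$. Sum the failure probabilities over the cells. ∎

### B.3 Effect on the model

*Proof of Theorem 3.1.* We may assume $\sigma\ge1/N$, since otherwise the bounds exceed $|\mathcal Z|$. With probability at least $1-2/N$, all $|g_y|\le2\sqrt{\log N}$, and so

$$N^{-2}\le w_y\le N\quad\text{for all }y.\tag{6}$$

Fix an integer $1\le M\le N$. We claim that, on (6) and outside an event of probability $2N^{-2}$, every $K$ in the family and every $\lambda$ satisfy

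$$a(w;K,\lambda)\in\mathcal A_M(K)\quad\Longrightarrow\quad d(w;K,\lambda)\le C(M+D)\log N/\sigma.\tag{7}$$

The same proof gives (7) with $\mathcal A_M^+$ for the positive semidefinite members of the family.

The theorem follows from the claim by Lemma 2.4 and a union bound over $M$. For (a), take $M=\lceil\sqrt{\tau/p_{\min}}\rceil$ and use $\sum_y1/a_y\le\tau/p_{\min}$. For (b), take $M=\lceil(\tau^2m)^{1/3}\rceil$. If the required $M$ exceeds $N$, the bound is trivial.

To prove the claim, set $\eta=N^{-16}$ and $\varepsilon=\eta^2N^{-10}$.

*Step 1: a finite net.* Apply Warren's bound to the polynomials $K_b(y,z)-j\varepsilon$ for $0\le j\le1/\varepsilon$. Choose one member of the family for each sign pattern, and round $\lambda$ to multiples of $\varepsilon$. This gives $N^{C(D+1)}$ pairs $(K',\lambda')$ that approximate every $(K,\lambda)$ entrywise within $\varepsilon$. By Lemmas B.1 and B.3, except with probability $N^{-2}$, all these pairs satisfy

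$$a(w;K',\lambda')\in\mathcal A_{2M}(K')\quad\Longrightarrow\quad d(w;K',\lambda')\le s_0:=\lceil C(M+D)\log N/\sigma\rceil.\tag{8}$$

*Step 2: a short description of the optimum.* Suppose $a=K\mu=a(w;K,\lambda)$ satisfies the hypothesis of (7). In either version, $a\ge N^{-2}$. Let $a'=K'\mu'=a(w;K',\lambda')$ be the optimum for a nearby pair in the net. We show that $\|K(\mu'-\mu)\|_\infty\le\eta$.

If not, choose $\nu$ between $\mu$ and $\mu'$ with $\|K(\nu-\mu)\|_\infty=\eta$. Let $\Phi,\Phi'$ be the two weighted objectives, viewed as functions of the model. Optimality of $\mu$, together with (6) and $\rho_\lambda''\ge1$ on $(0,1]$, gives

$$\Phi(\nu)\ge\Phi(\mu)+\eta^2/(2N^2).$$

Convexity and optimality of $\mu'$ give $\Phi'(\nu)\le\Phi'(\mu)$. At $\mu$ and $\nu$, all acceptance rates under either matrix lie in $[N^{-2}/2,1]$. On this interval, $|\rho_\lambda'|\le4N^4$ and $|\partial_\lambda\rho_\lambda|\le2N^2$. Hence $|\Phi-\Phi'|\le5N^6\varepsilon$ at both points. This gives $\eta^2/(2N^2)\le10N^6\varepsilon$, a contradiction.

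Thus $\|a-a'\|_\infty\le2\eta$. In particular $a'\ge a/2$, so the hypothesis of (8) holds, in either version. By Carathéodory's theorem, $a'$ is a convex combination of at most $s_0+1$ columns of $K'$. Round its coefficients down to multiples of $\eta/N$, obtaining $a''$ with $\|a-a''\|_\infty\le3\eta$.

The vector $\tilde h=h_{\lambda'}(a'')$ belongs to a deterministic list of size $N^{Cs_0}$. On $[N^{-2}/2,1]$ we have $h_\lambda\ge1$, $|h_\lambda'|\le16N^6$ and $|\partial_\lambda h_\lambda|\le4N^4$. Therefore

$$\tilde h\ge1,\qquad\|h_\lambda(a)-\tilde h\|_\infty\le N^7\eta.\tag{9}$$

*Step 3: a large face imposes too many equations on $w$.* Let $s=d(w;K,\lambda)\ge1$. Choose $s+1$ affinely independent columns in the smallest face containing $a$. Let $V$ be the $m\times s$ matrix of their differences from the first. By (2), $V^\top u=0$, where $u=wh_\lambda(a)\le N^5$.

Choose a set $I$ of $s$ rows maximizing $|\det V_I|$. By Cramer's rule, $u_I=Ru_{I^c}$, where each entry of $R$ is a ratio of $s\times s$ minors, up to sign, and has absolute value at most one. Round the entries toward zero to multiples of $\eta$, obtaining $\tilde R$. By (6) and (9),

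$$\big\|(w\tilde h)_I-\tilde R\,(w\tilde h)_{I^c}\big\|_\infty\le(N^8+N^6+N^9)\eta\le N^{10}\eta.\tag{10}$$

There are at most $N^{2s+1}$ choices of columns and $I$. For each choice, $\tilde R$ is determined by the signs of $N^C$ polynomials in $b$ of degree at most $N^2$. These are the common denominator, and each numerator minus $j\eta$ times the denominator, for $|j|\le1/\eta$. By Warren's bound, $\tilde R$ takes at most $N^{CD}$ values. So $(I,\tilde R,\tilde h)$ lies in a deterministic list of size $N^{2s+Cs_0}$.

Fix a triple in this list and condition on $w_{I^c}$. Then (10) confines each of the $s$ independent variables $w_y$, $y\in I$, to an interval of length at most $2N^{10}\eta$. On $[N^{-2},\infty)$, the density of $w_y$ is at most $N^2/(\sigma\sqrt{2\pi})\le N^3/2$. So (6) and (10) hold together with probability at most $(N^{13}\eta)^s=N^{-3s}$.

A union bound over the list gives $N^{Cs_0-s}$. The sum over $s\ge Cs_0+3$ is at most $N^{-2}$, which proves (7). ∎

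*Proof of Corollary 3.2.* Apply Theorem 3.1 with $N=m$ and $D=k$. By Example 2.2 the optimum is unique, and $(\mathcal C_0)$ supplies the hypotheses of part (b). Finally, $\operatorname{TV}(\mu,p)\ge1-p(\operatorname{supp}\mu)\ge1-e^4|\operatorname{supp}\mu|/m$. ∎

### B.4 Best possible relaxations

*Proof of Proposition 3.3.* We may assume $m$ is large.

(a) Fix a set $H$ of $s=\lfloor e^{-2}\sqrt{(\tau-1)m}\rfloor$ outputs. Put $K(y,z)=[z=y]$ for $y\in H$, and $K(y,z)=1$ otherwise. The unique minimizer of the loss is $p(\cdot\mid H)$. Its cost is at most $1+s\,p(H)\le1+e^4s^2/m\le\tau$.

(b) Let $t=\tau/4$, and let $r$ be the largest power of two at most $c_1(\tau^2m)^{1/3}$, for a small constant $c_1$. If $\tau\le cm$ with $c$ small enough, then $t\le r\le m$. Split $\mathcal Y$ into $r$ equal cells, and split the cells into $t$ equal groups. Let $\pi_1,\pi_2,\pi_3$ return the group, the cell and the output. Take $\beta=(\log t,\log2,0)$. This satisfies $(\mathcal C_0)$, so every model is feasible.

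The loss depends only on the cell masses $P$ of $p$ and $Q$ of $\mu$. It equals $-\sum_iP_i\log(\bar KQ)_i$, where

$$\bar K=\tfrac12I+\big(\tfrac12-\tfrac1{2t}\big)E+\tfrac1{2t}\mathbf 1\mathbf 1^\top$$

and $E_{ij}$ indicates that cells $i,j$ share a group. This matrix is positive definite, with common row sum $\omega\le2r/t$. Any vector $x$ with sum zero splits into its group averages and a remainder. These lie in eigenspaces with eigenvalues at least $1/2$, so $\|\bar K^{-1}x\|_\infty\le6\|x\|_\infty$.

Clip each $\sigma g_y$ to $[-2,2]$, which changes nothing with probability at least $1-2/m$. The average of $e^{\sigma g_y}$ over a cell is then $e^2\sigma\sqrt{r/m}$-Lipschitz in $g$. By concentration, all $r$ averages are within $2e^2\sqrt{r/m}$ of their common mean, except with probability $2r/m^2$. They are all at least $e^{-2}$, so $\|rP-\mathbf 1\|_\infty\le C\sqrt{r/m}$.

Now set $Q=\omega\bar K^{-1}P$. Its entries sum to one, and

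$$\|rQ-\mathbf 1\|_\infty\le\frac{Cr^{3/2}}{t\sqrt m}<1$$

for small $c_1$. So $Q$ is a positive distribution. The gradient of the loss at $Q$ is $-\bar K\mathbf 1/\omega=-\mathbf 1$, so $Q$ is the unique minimizer. Every optimum therefore gives mass to all $r$ cells. ∎

### B.5 Effect on relaxed predictions

*Proof of Proposition 3.4.* The claim is trivial if $M=\lceil\sqrt{\tau/p_{\min}}\rceil$ exceeds $N$, so fix $M\le N$. Let $K\mu\in\mathcal A_M(K)$, and take $K'$ from the net in Step 1 above. Then $K'\mu\in\mathcal A_{2M}(K')$ and $\|\log K\mu-\log K'\mu\|\le1$. By Lemma B.1 with $\lambda=0$, the vector $\log K\mu$ is within $C\sqrt{M\log N}$ of one of $N^{C(M+D)}$ fixed vectors $x$.

For each $x$, the distance from $\log w-x$ to the line $\mathbb R\mathbf 1$ is $\sigma$-Lipschitz in $g$ and has mean square at least $\sigma^2(m-1)$. Its mean is therefore at least $\sigma\sqrt{m-2}$. Concentration and a union bound over $x$ and $M$ finish the proof. ∎

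## C Proofs for Section 4

We use the following case of the Hanson–Wright inequality [16]. If $\zeta$ has independent uniform signs and $\Pi$ is an orthogonal projection of rank $r$, then $\mathbb P[\|\Pi\zeta\|^2\le r/2]\le2e^{-c_0r}$, where $c_0>0$ is absolute.

*Proof of Theorem 4.1.* Let $M=\lceil\sqrt{\tau n}\rceil$. The constants $C$ below do not depend on $c$, which we choose small at the end.

*Step 1: a witness.* Suppose relaxation $j$, with sample matrix $K$, has an extreme $\tau$-optimum with support $S$ of size greater than $(1-c)m$. Let $a$ be its acceptance vector, so that $\sum_i1/a_i\le M^2$. Take $\lambda$ from Lemma 2.4 and round it down to a multiple $\tilde\lambda$ of $M^{-4}$. As in (5), there are columns $z_1,\dots,z_M$ whose average $\hat a$ satisfies $\|\hat a/a-\mathbf 1\|^2\le M$.

Call $(j,S,\tilde\lambda,z_1,\dots,z_M)$ the *witness*. The number of possible witnesses is at most

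$$J\,(e/c)^{cm}(M^4+1)\,m^M.\tag{11}$$

Given a witness, form a matrix $X$ as follows. Restrict row $i$ of $K$ to $S$, subtract its mean, and multiply by $\tilde h_i=h_{\tilde\lambda}(\hat a_i)$, using $\tilde h_i=1$ if $\hat a_i=0$. For a fixed witness, row $i$ depends only on example $i$, so the rows of $X$ are i.i.d.

For the witness of our optimum, extremality gives $\operatorname{rank}X=|S|-1\ge m/2$. Condition (2) gives $X^\top x=0$, where $x_i=h_\lambda(a_i)/\tilde h_i$. Outside at most $4M$ rows we have $|\hat a_i/a_i-1|\le1/2$, and there (4) gives

$$|\log x_i|\le M^{-2}+4|\hat a_i/a_i-1|\le3.$$

Since $n\le M^2$, the sum of $(x_i-1)^2$ over these rows is at most $CM$. So the following event occurs.

> $\mathcal E$: the matrix $X$ has rank at least $m/2$, and some $x\in\ker X^\top$ satisfies $\sum_{i\notin B}(x_i-1)^2\le CM$ for a set $B$ of at most $4M$ rows.

*Step 2: the probability of $\mathcal E$.* Fix a witness. Draw two independent samples, and stack their matrices into a matrix $\bar X$ with $2n$ rows. Let $\zeta$ equal $+1$ on the first sample and $-1$ on the second. For a set $B$ of at most $8M$ rows, let $\Pi_B$ project onto the vectors in the column space of $\bar X$ that vanish on $B$.

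Suppose both samples satisfy $\mathcal E$, with vectors $x$ and $x'$. Then $(x,-x')$ is orthogonal to the column space of $\bar X$. Taking $B$ to be the union of the two exceptional sets, we get, for small $c$,

$$\operatorname{rank}\Pi_B\ge m/2-8M\ge m/4,\qquad\|\Pi_B\zeta\|^2\le2CM\le m/8.\tag{12}$$

The rows of $\bar X$ are exchangeable. The probability that (12) holds for some $B$ is therefore unchanged if $\zeta$ is replaced by an independent, uniformly random balanced sign vector. Independent signs are balanced with probability at least $1/(2n+1)$, and there are at most $(2n+1)^{8M}$ sets $B$. Conditioning on $\bar X$ and applying Hanson–Wright yields

$$\mathbb P[\mathcal E]^2\le2(2n+1)^{8M+1}e^{-c_0m/4}.$$

Take the square root and multiply by (11). Under the hypothesis of the theorem, the result is at most

$$\exp\big(Cc\log(e/c)\,m-c_0m/8\big),$$

which is at most $e^{-cm}$ for a small enough absolute constant $c$. ∎
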